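# Secant-Tuned Momentum Without Restarts: Global Acceleration and the Sharp Local Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

NAG-free, due to Cavalcanti, Lessard and Wilson, runs Nesterov's method with the unknown strong convexity parameter replaced by the smallest secant curvature observed so far. They proved a global rate of gradient-descent type and, under three assumptions on the run, the local rate $1-1/\sqrt{\sigma\bar\kappa}$ with $\sigma\ge4$, where $\bar\kappa$ is the condition number. We remove the three assumptions and determine the local worst case. After $t$ steps, with $t$ large, it is $(1-1/\sqrt{\bar\kappa})^t\exp\big(\Theta(\sqrt{t/\sqrt{\bar\kappa}})\big)$. Thus every $\sigma>1$ is admissible and $\sigma=1$ is not. We also prove that NAG-free accelerates from every starting point when the Hessian is Lipschitz. Finally, we use the same estimator in a globally convergent, restart-free method whose local rate $(\sqrt{\bar\kappa}-1)/(\sqrt{\bar\kappa}+1)$ is optimal even among methods that know the strong convexity parameter.

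## 1 Introduction

The momentum of an accelerated method is set by the strong convexity parameter $m$, which users seldom know. Restart schemes recover the optimal order of complexity without it [Lan et al., 2023, Sujanani and Monteiro, 2024]. Restarts can be avoided, at a slower rate, if the optimal value is known [Barré et al., 2020]. This led d'Aspremont et al. [2021] to ask whether $m$ can be estimated, with guarantees, during one uninterrupted run.

Cavalcanti, Lessard and Wilson [2025], henceforth CLW, responded with NAG-free and proved that it accelerates near the minimizer. Other restart-free methods have since been shown to accelerate globally, using exact subspace minimization [Kuruzov et al., 2026a] or function values and aggregated cuts [Kuruzov et al., 2026b]. Their guarantees have the form $\exp(-ct/\sqrt\kappa)$, with $\kappa$ the condition number and a constant $c$ that is not shown to be optimal.

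When $m$ is known, the constants are well understood. To first order, the triple momentum method has $c=1$ [Van Scoy et al., 2017], and $c=\sqrt2$ is attainable asymptotically on $C^2$ functions [Van Scoy and Lessard, 2025]. The heavy-ball method has the optimal local constant $c=2$ [Polyak, 1964], but it can cycle [Goujaud et al., 2025] unless it is suitably initialized [Liu et al., 2026]. We therefore ask:

> *How much of the rate is lost by estimating $m$ online, and is the resulting acceleration only local?*

**Contributions.** We give three answers.

1. **The sharp local rate of NAG-free.** For the unmodified algorithm, Theorem 4.6 of CLW holds with every $\sigma>1$ and without their Assumptions 4.2, 4.4 and 4.5. The cost of estimation is a factor $\exp\big(\Theta(\sqrt{t/\sqrt{\bar\kappa}})\big)$, for which we prove both the upper and the lower bound.
2. **Acceleration from any starting point.** If the Hessian is $L_H$-Lipschitz, NAG-free is accelerated globally. The slowdown is at most of order $(1+L_H^2(f(x_0)-f(x^\star))/m^3)^{1/8}$.
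3. **The optimal local rate without $m$ or restarts.** A variant, HB-free, has the same global guarantees and attains $c=2$, that is, $\sigma\approx1/4$. This answers the question of CLW whether a method faster than Nesterov's can be coupled with an estimator.

To our knowledge, the literature contains no restart-free method for nonquadratic objectives with a proved constant $c=1$ or $c=2$ when $m$ is unknown. The methods of Kuruzov et al. need less in other respects: they use neither a smoothness bound nor Hessian regularity.

Several of our tools are borrowed. Frozen-coefficient Lyapunov functions come from the theory of slowly varying systems [Desoer, 1969], and quadratic constraints on gradients were brought to algorithm analysis by Lessard et al. [2016]. Charging Hessian variation to dissipated energy follows Jin et al. [2018] and Li and Lin [2023]. Hustig-Schultz and Sanfelice [2024] joined Nesterov and heavy-ball dynamics by hysteresis. For linear systems, adaptive Chebyshev tuning is classical [Hageman and Young, 1981].

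## 2 Problem statement

**Definition 2.1.** For $0<m\le L$, the class $\mathcal F(L,m)$ consists of the $m$-strongly convex functions on a Euclidean space whose gradient is $L$-Lipschitz. The minimizer is denoted by $x^\star$.

As in CLW, the algorithm receives $x_0$ and a bound $\bar L>L$, and it evaluates only gradients. Put

$$\bar\kappa=\frac{\bar L}{m},\qquad r_{\rm acc}(z)=1-\frac1{\sqrt z},\qquad r_{\rm hb}(z)=\frac{\sqrt z-1}{\sqrt z+1}.$$

> **Problem statement.** Without knowledge of $m$ and without restarts, find the smallest $\sigma$ for which $\|x_t-x^\star\|$ decays like $r_{\rm acc}(\sigma\bar\kappa)^t$, and bound the time before this decay begins.

Throughout, $C$ denotes a positive constant that may change between occurrences. It depends only on $L/\bar L$ and stays bounded while this ratio stays away from $1$. In particular, it depends neither on $m$ nor on the dimension.

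## 3 The NAG-free and HB-free algorithms

Write $g_t=\nabla f(x_t)$ and $d_t=x_t-x_{t-1}$, with $d_0=g_{-1}=0$. CLW take $m_0\in[m,L]$ to be the secant curvature between $x_0$ and a point drawn uniformly from a small cube with corner $x_0$. Their estimator is

$$c_t=\frac{\|g_t-g_{t-1}\|}{\|d_t\|},\qquad m_t=\min\{m_{t-1},c_t\}\qquad(t\ge1).\tag{1}$$

If $d_t=0$, we keep $m_t=m_{t-1}$. Every $m_t$ lies in $[m,L]$. With $a_t=\sqrt{m_t/\bar L}$ and $\beta_t=(1-a_t)/(1+a_t)$, consider two types of step:

$$\text{Nesterov:}\quad d_{t+1}=\beta_t\Big(d_t-\frac{g_t-g_{t-1}}{\bar L}\Big)-\frac{g_t}{\bar L},\tag{2}$$

$$\text{heavy ball:}\quad d_{t+1}=\beta_t^2d_t-(1+\beta_t)^2\frac{g_t}{\bar L}.\tag{3}$$

**Algorithm 1 (NAG-free).** Use (1) and (2) at every step. This is Algorithm 1 of CLW with its auxiliary sequence eliminated.

**Algorithm 2 (HB-free).** Take step $0$ by (2). For each $t\ge1$, update $m_t$ by (1) and set $S_t=\|g_t\|+\bar L\|d_t\|$. Then:

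- if $tS_t\le e^{-ta_t/4}\|g_0\|$, use (3);
- if $tS_t>e^{-ta_t/8}\|g_0\|$, use (2);
- otherwise, repeat the previous type of step.

Both methods evaluate one gradient per step. Neither ever resets the iterate, the momentum or the estimate. We assume $\bar\kappa\ge4$ for NAG-free and $\bar\kappa\ge9$ for HB-free. The upper bounds hold for every $m_0\in[m,L]$.

**Convergence intuition.** Two observations replace the power-iteration analysis of CLW.

1. **The estimator makes an indefinite energy positive.** On a quadratic, a method tuned to $m_t$ has a quadratic form that decays at an accelerated rate. Eigenvalues below $m_t$ make this form indefinite. However, the inequality $c_t\ge m_t$ keeps it nonnegative along the run. We never need $m_t$ to approach $m$.
2. **A late correction has already been paid for.** If the estimate drops at time $t$, it was larger throughout the preceding steps, and the energy decayed faster during them. This surplus offsets the cost of the drop.

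## 4 Convergence guarantees

This section states the results and outlines the proofs, which are given in full in the appendices.

### 4.1 Global convergence

**Assumption 4.1.** The Hessian of $f$ exists everywhere and is $L_H$-Lipschitz.

Under this assumption, define

$$\Gamma=\min\Big\{\Big(1+\frac{L_H^2\,(f(x_0)-f(x^\star))}{m^3}\Big)^{1/8},\ \sqrt{\bar\kappa}\Big\}.$$

Without it, define $\Gamma=\sqrt{\bar\kappa}$.

**Theorem 4.2.** *Let $f\in\mathcal F(L,m)$. For every $x_0$ and $t\ge0$, both algorithms satisfy*

$$\|x_t-x^\star\|\le\bar\kappa^{C}\exp\Big(-\frac{t}{C\,\Gamma\sqrt{\bar\kappa}}\Big)\|x_0-x^\star\|.$$

**On Assumption 4.1.** The ratio inside $\Gamma$ is the scale-free initial gap familiar from the analysis of Newton's method. It does not involve $\bar L$. When it is bounded, the complexity is $O(\sqrt{\bar\kappa}\log(\bar\kappa/\varepsilon))$. Without the assumption, we recover the gradient-descent rate of CLW up to the constants.

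*Proof sketch.* While $a_t$ is large, the energy described above decays quickly unless the Hessian varies. Such variation requires motion, which dissipates the objective gap. Once $a_t$ is small, convexity alone gives a decay exponent of order $1/(\bar\kappa a_t)$. The two estimates balance at $a_t=\Gamma/\sqrt{\bar\kappa}$. □

### 4.2 Local acceleration

**Assumption 4.3.** For $\|x-x^\star\|\le\epsilon_H$, the Hessian exists and $\|\nabla^2f(x)-\nabla^2f(x^\star)\|\le L_H\|x-x^\star\|$.

**On Assumption 4.3.** This is the only one of the four assumptions of CLW that we keep. The others require the estimate to fall by a factor of at least two whenever it changes, the estimates to avoid the Hessian spectrum, and $x_0-x^\star$ to have a sizeable component along the lowest eigenvector.

**Theorem 4.4.** *Let $f\in\mathcal F(L,m)$ satisfy Assumption 4.3, and put $\varrho=\min\{\epsilon_H,m/L_H\}$. Let $r=r_{\rm acc}(\bar\kappa)$ for NAG-free and $r=r_{\rm hb}(\bar\kappa)$ for HB-free. For every $x_0$ and $t\ge0$,*

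$$\|x_t-x^\star\|\le\bar\kappa^{C}\exp\Big(C\sqrt{t/\sqrt{\bar\kappa}}\Big)\,r^{\,t-t_0}\,\|x_0-x^\star\|,\tag{4}$$

*where $t_0=C\,\Gamma\sqrt{\bar\kappa}\,\log\big(\bar\kappa(1+\|x_0-x^\star\|/\varrho)\big)$. If $\|x_0-x^\star\|\le\bar\kappa^{-C}\varrho$, or if $f$ is quadratic, then (4) holds with $t_0=0$.*

*Proof sketch.* We add a small multiple of $\|d_t\|^2$ to the energy to make it definite. A smaller multiple costs less per step but more per change of the estimate. We let it decrease like $1/t$, so that the surplus described in Section 3 covers all changes. For HB-free, we also show that switching stops by time $t_0$. □

With $\Lambda=\log(1/\varepsilon)$, NAG-free therefore reaches relative error $\varepsilon$ within $\sqrt{\bar\kappa}(\Lambda+C\sqrt\Lambda+C\log\bar\kappa)+Ct_0$ steps. For HB-free, the leading term is halved.

To compare with CLW, fix $\sigma>1$ and put $\tau=t/\sqrt{\bar\kappa}$. Then $r_{\rm acc}(\bar\kappa)^t\le e^{-(1-\sigma^{-1/2})\tau}r_{\rm acc}(\sigma\bar\kappa)^t$, and the first factor absorbs $e^{C\sqrt\tau}$. Their conclusion thus holds for every $\sigma>1$, whereas their proof gives $\sigma\ge4$. For HB-free it holds for every $\sigma>(1+\bar\kappa^{-1/2})^2/4$.

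### 4.3 Sharpness

For methods whose iterates lie in $x_0$ plus the span of past gradients, there is a quadratic on $\ell_2$ with parameters $L,m$ on which $\|x_t-x^\star\|\ge r_{\rm hb}(L/m)^t\|x_0-x^\star\|$ [Nesterov, 2018, Thm. 2.1.13]. Since $L$ may be arbitrarily close to $\bar L$, the dimension-free rate of HB-free cannot be lowered. For NAG-free, the subexponential factor in (4) is necessary as well.

**Theorem 4.5.** *There is an absolute constant $c>0$ with the following property. Let $m<L<\bar L$ and $\bar\kappa\ge4$. For every sufficiently large $n$, there are a quadratic $f\in\mathcal F(L,m)$ and a point $x_0\ne x^\star$ such that, with probability at least $0.99$ over $m_0$, NAG-free satisfies*

$$\|x_n-x^\star\|\ge\exp\Big(c\sqrt{n/\sqrt{\bar\kappa}}\Big)\,r_{\rm acc}(\bar\kappa)^n\,\|x_0-x^\star\|.$$

*Proof sketch.* We place about $\sqrt{n/\sqrt{\bar\kappa}}$ eigenvalues just above $m$. A fixed-point argument selects $x_0$ so that the estimate cannot pass them ahead of a prescribed schedule. Each mode in turn goes through the linear transient of a critically damped oscillator, which costs a constant factor. □

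## 5 Conclusion

Near a minimizer with a regular Hessian, the running minimum of secant curvatures loses nothing in the linear rate, for either Nesterov or heavy-ball momentum. For NAG-free its cost appears in the next term of the exponent, whose order we have identified.

Our results are theoretical, and the constants are not optimized. We do not know whether the exponent $1/8$ in $\Gamma$ is best possible, or whether HB-free needs the subexponential factor in (4). Like CLW, we require a bound $\bar L>L$, and the analysis of their estimator of $L$ is not addressed here.

## A Global convergence

In all appendices we rescale and translate so that $\bar L=1$, $x^\star=0$ and $f(0)=0$. This changes neither $\Gamma$ nor $\varrho$. Then $m=1/\bar\kappa$, $m_t=a_t^2$, and

$$a_\star:=\sqrt m\le a_{t+1}\le a_t<1.$$

Step $t$ leads from $x_t$ to $x_{t+1}$. For $1\le s\le t$, we call $[s,t]$ a *stretch* if steps $s,\dots,t-1$ all have the same type. With $S_t=\|g_t\|+\|d_t\|$, either type gives $\|d_{t+1}\|\le4S_t$. Smoothness and strong convexity yield

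$$S_0\le\|x_0\|,\qquad S_{t+1}\le9S_t,\qquad \max\{\|x_t\|,\|x_{t+1}\|\}\le S_{t+1}/m.\tag{5}$$

By the switching rule,

$$S_t\le S_0\,e^{-ta_\star/8}/t\quad\text{whenever step $t$ is a heavy-ball step.}\tag{6}$$

### A.1 Consequences of convexity

**Lemma A.1.** *(i) $\sum_{k\ge1}a_k\|d_k\|^2\le Cf(x_0)$.*

*(ii) On a Nesterov stretch $[s,t]$, we have $S_t\le\bar\kappa^CS_s\exp\big(-(t-s)m/(Ca_s)\big)$.*

*Proof.* Let $y_0=x_0$, $y_{k+1}=x_k-g_k$, $v_k=y_k-y_{k-1}$ and $P_k=f(y_k)+\frac12\|v_k\|^2$. Smoothness and convexity give, for every $u$,

$$f(y_{k+1})+\tfrac12\|y_{k+1}-u\|^2\le f(u)+\tfrac12\|x_k-u\|^2.\tag{7}$$

(i) Take $u=y_k$. For $k=0$, this gives $P_1\le f(x_0)$. If step $k-1$ is a Nesterov step, then $x_k-y_k=\beta_{k-1}v_k$. Since $1-\beta_{k-1}^2\ge a_{k-1}$,

$$P_{k+1}\le P_k-\tfrac12a_{k-1}\|v_k\|^2.\tag{8}$$

If step $k-1$ is a heavy-ball step, then $\|x_k-y_k\|\le5S_{k-1}$, so (8) holds with $13S_{k-1}^2$ added on the right. By (6), these additions sum to at most $C\|g_0\|^2\le Cf(x_0)$. Summing over $k$ and using $\|v_{k+1}\|=\|d_k-(g_k-g_{k-1})\|\ge(1-L)\|d_k\|$ proves (i).

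(ii) We may assume that all steps from $s$ on are Nesterov steps, since later steps do not affect $S_t$. Following Alvarez and Attouch [2001], put $h_k=\frac12\|y_k\|^2$ and $D_k=h_k-h_{k-1}=\langle y_k,v_k\rangle-\frac12\|v_k\|^2$. Strong convexity gives $h_k\le P_k/m$ and $|D_k|\le2P_k/a_\star$. For $k>s$, expanding $\|x_k\|^2$ in (7) with $u=0$ gives

$$f(y_{k+1})\le D_k-D_{k+1}-(1-\beta_{k-1})D_k+\|v_k\|^2.$$

Fix $j>s$ and sum over $j<k\le n$. Because $1-\beta_k$ is nonincreasing, summation by parts gives

$$-\sum_{k=j+1}^n(1-\beta_{k-1})D_k\le(1-\beta_j)h_j\le2a_sP_j/m.$$

By (8), $P_k$ is nonincreasing for $k>s$, and $\sum_{k\ge j}\|v_k\|^2\le2P_j/a_\star$. Since $1\le1/a_\star\le a_s/m$, we obtain $\sum_{k\ge j}P_k\le Ca_sP_j/m$. Hence $P_k$ halves within every $Ca_s/m$ steps.

Finally, $P_{s+1}\le S_s^2/m$. Also $S_k\le2\|x_k\|+\|x_{k-1}\|$, and $\|x_k\|\le3\sqrt{P_k/m}$ for $k>s$. This proves (ii) for $t\ge s+2$, and (5) covers the remaining cases. □

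### A.2 A Lyapunov function certified by the estimator

If $f$ is twice differentiable along the segment from $x_{k-1}$ to $x_k$, let $H_k$ be its average Hessian there. Then

$$g_k-g_{k-1}=H_kd_k,\qquad mI\preceq H_k\preceq LI,\qquad\|H_kd_k\|\ge m_k\|d_k\|.\tag{9}$$

The last inequality comes from (1). For $a\in[a_\star,1]$, put $\mu=a^2$ and $\beta=(1-a)/(1+a)$. To each type of step we attach the following quantities.

| type | $\chi$ | $A(\lambda)$ | $B(\lambda)$ | $r$ |
|---|---|---|---|---|
| Nesterov | $1+a$ | $\dfrac{1-\lambda}{1+a}$ | $\beta(1-\lambda)$ | $r_{\rm acc}(\bar\kappa)$ |
| heavy ball | $2$ | $\dfrac{1+\mu-2\lambda}{(1+a)^2}$ | $\beta^2$ | $r_{\rm hb}(\bar\kappa)$ |

With $\nu=\chi/(1+a)^2\le2$, both rows satisfy

$$B(\lambda)=A(\lambda)^2+\nu^2(\lambda-\mu)(1-\lambda).\tag{10}$$

Let $b(a)=A(m)$. Then $|A(\lambda)|\le b(a)$ on $[m,1]$, and (10) gives $B(m)\le b(a)^2$. Moreover,

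$$\tfrac16\le b(a)\le\min\{e^{-a/2},\ r\,e^{-(a-a_\star)/9}\}.\tag{11}$$

Indeed, $(1-m)/4\le b(a)\le1-a/2$ in both rows. The quantity $1-b(a)/r$ equals, respectively,

$$\frac{a-a_\star}{1+a}\qquad\text{and}\qquad\frac{2(a-a_\star)(1-a_\star-aa_\star-a_\star^2)}{(1-a_\star)(1+a)^2}.$$

Both are at least $(a-a_\star)/9$, the second because $a_\star\le1/3$ for HB-free.

Fix a type. For vectors $g,d$, a symmetric matrix $H$ with spectrum in $[m,L]$, and $\theta\in(0,1]$, define

$$z=\chi g+(H+aI)d,\qquad W=(H+\mu I)(I-H)^{-1},\qquad\|z\|_W^2=\langle z,Wz\rangle,$$

$$E=\|z\|_W^2+\|Hd\|^2-\mu^2\|d\|^2,\qquad V=E+\theta^2\mu^2\|d\|^2.$$

Note that $\mu I\preceq W\preceq CI$. Let $V_k$ be the value of $V$ at $(g,d,H,a,\theta)=(g_{k-1},d_k,H_k,a_k,\theta_k)$. At this point, (9) gives the key inequality

$$E\ge\|z\|_W^2\ge\mu\|z\|^2.\tag{12}$$

Since $\|g_{k-1}\|\le S_k\le\|z\|+4\|d_k\|$, it follows that

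$$\theta_k\,m\,S_k/5\le\sqrt{V_k}\le CS_k.\tag{13}$$

**Lemma A.2.** *Suppose that step $k\ge1$ has the chosen type, that $H_k$ and $H_{k+1}$ are defined, and that $\theta_{k+1}\le\theta_k$. Put*

$$\delta_k=\|H_{k+1}-H_k\|,\qquad\epsilon_k=\frac{\delta_k}{m_k}+\frac{a_k-a_{k+1}}{a_k}.$$

*There is $C_0\ge1$, depending only on $L/\bar L$, such that*

$$V_{k+1}\le b(a_k)^2\exp\big(C_0\theta_ka_k+C_0\epsilon_k/\theta_k^2\big)\,V_k.$$

*Proof.* We drop the index $k$ and write $(g,d)=(g_{k-1},d_k)$ and $(g^+,d^+)=(g_k,d_{k+1})$. A superscript $+$ marks quantities evaluated at the new state with the old $(H,a,\theta)$. A prime marks quantities evaluated at the new state with the new parameters.

*Frozen parameters.* In an eigendirection of $H$ with eigenvalue $\lambda$, substituting $g^+=g+Hd$ into (2) or (3) gives

$$d^+=A(\lambda)d-\nu z,\qquad z^+=A(\lambda)z+\nu(\lambda-\mu)(1-\lambda)d.\tag{14}$$

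By (10), the form $Q=z^2+(\lambda-\mu)(1-\lambda)d^2$ satisfies $Q^+=B(\lambda)Q$. Also, $E$ is the sum of $\frac{\lambda+\mu}{1-\lambda}Q$ over an orthonormal eigenbasis.

For a heavy-ball step, this gives $E^+=B(m)E$. For a Nesterov step, use $B(\lambda)=\beta(1-\mu)-\beta(\lambda-\mu)$ and $(\lambda-\mu)Q\ge-(\mu-m)z^2$. Together with (12), these give

$$E^+\le\beta(1-\mu)E+\beta(\mu-m)\|z\|_W^2\le B(m)E.$$

In both cases, $E^+\le b^2E$. By (12) and (14), $\theta\mu\|d^+\|\le b\,\theta\mu\|d\|+2\theta a\sqrt E$. Therefore

$$V^+\le(b+2\theta a)^2V.\tag{15}$$

*Change of parameters.* Put

$$N^2=\|z\|_W^2+\|Hd\|^2+\mu^2\|d\|^2=E+2\mu^2\|d\|^2\le2V/\theta^2.$$

Equation (14) gives $N^+\le CN$, because $(\lambda-\mu)^2\le\lambda^2+\mu^2\le\lambda+\mu$. Since $\mu(\lambda+\mu)\le2(\lambda^2+\mu^2)$, we have $a\|d^+\|_W\le CN$. The identity $\chi g^+=z^+-(H+aI)d^+$ then gives $a\|g^+\|_W\le CN$. Now

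$$z'-z^+=(\chi'-\chi)g^++(a'-a)d^++(H'-H)d^+,$$

where $|\chi'-\chi|\le a-a'\le\epsilon a$ and $\|H'-H\|\le\epsilon\mu$. Hence $\|z'-z^+\|_W\le C\epsilon N$.

From $W=(1+\mu)(I-H)^{-1}-I$ we get $\|W'-W\|\le C\epsilon\mu$, and so $W'\preceq(1+C\epsilon)W$. Furthermore, $\|H'd^+\|\le\|Hd^+\|+C\epsilon N$ and $(\mu^2-\mu'^2)\|d^+\|^2\le C\epsilon N^2$. Since $\theta'\mu'\le\theta\mu$, these estimates give

$$V'\le V^++C\epsilon(1+\epsilon)^2N^2\le V^++C\epsilon(1+\epsilon)^2V/\theta^2.$$

Combine this with (15), the bound $b\ge1/6$, and $\epsilon\le\epsilon/\theta^2$. □

We will use the telescoping bound

$$\sum_k\frac{a_k-a_{k+1}}{a_k}\le\sum_k\log\frac{a_k}{a_{k+1}}\le\log\bar\kappa.\tag{16}$$

Take $\theta_k=1/(3C_0)$ in Lemma A.2. By (11), (13) and (16), every stretch on which $H_s,\dots,H_t$ are defined satisfies

$$S_t\le\bar\kappa^CS_s\exp\Big(\sum_{k=s}^{t-1}\Big(-\frac{a_k}3+\frac{C\delta_k}{m_k}\Big)\Big).\tag{17}$$

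### A.3 Proof of Theorem 4.2

We first show that every Nesterov stretch satisfies

$$S_t\le\bar\kappa^CS_s\,e^{-(t-s)a_\star/(C\Gamma)}.\tag{18}$$

Let $\bar a=\Gamma a_\star\le1$. Let $u$ be the first index in $[s,t]$ with $a_u\le\bar a$, or $u=t$ if there is none. Lemma A.1(ii) proves (18) on $[u,t]$.

It remains to treat $[s,u]$ when $u>s$. In that case $\bar a<1$, so Assumption 4.1 holds and $L_H^2f(x_0)\le\Gamma^8m^3$. Comparing both $H_k$ and $H_{k+1}$ with $\nabla^2f(x_k)$ gives $\delta_k\le L_H(\|d_k\|+\|d_{k+1}\|)/2$. By Lemma A.1(i),

$$\sum_{k=s}^{u-2}\delta_k^2\le CL_H^2f(x_0)/\bar a\le C\,\Gamma^2\bar a^5.$$

For $k<u$, the summand in (17) is at most $-\bar a/3+C\delta_k/\bar a^2\le-\bar a/6+C\delta_k^2/\bar a^5$. Applying (17) on $[s,u-1]$ and then (5), we obtain

$$S_u\le\bar\kappa^CS_s\exp\big(-(u-s)\bar a/6+C\Gamma^2\big).$$

Lemma A.1(ii) also gives $S_u\le\bar\kappa^CS_s$. The geometric mean of these two bounds, with weights $\Gamma^{-2}$ and $1-\Gamma^{-2}$, is (18) on $[s,u]$.

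Now fix $t\ge1$, and let $[s,t]$ be the longest Nesterov stretch ending at $t$, possibly with $s=t$. Either $s=1$, or step $s-1$ is a heavy-ball step. In both cases, (5) and (6) give $S_s\le9S_0e^{-(s-1)a_\star/8}$. Thus

$$S_t\le\bar\kappa^CS_0\,e^{-ta_\star/(C\Gamma)},\tag{19}$$

and the theorem follows from (5). □

## B Local acceleration

### B.1 Paying for changes of the estimate

**Lemma B.1.** *Let $[s,t]$ be a stretch on which $H_s,\dots,H_t$ are defined, and let $r$ be the rate of its type. With $\Sigma_t=\sum_{k=s}^{t-1}(1+(k-s)a_\star)\delta_k/m$,*

$$S_t\le\bar\kappa^CS_s\,r^{t-s}\exp\big(C\sqrt{(t-s)a_\star}+C\Sigma_t\big).$$

*Proof.* Apply Lemma A.2 with

$$\theta_k^{-2}=(9C_0)^2+\frac{(k-s)a_\star}{9C_0}.$$

All sums below run over $s\le k<t$. Put $G=\sum(a_k-a_\star)$. By (11), $\prod b(a_k)^2\le r^{2(t-s)}e^{-2G/9}$. Since $C_0\theta_k\le1/9$,

$$C_0\sum\theta_ka_k\le\frac G9+C_0a_\star\sum\theta_k\le\frac G9+C+C\sqrt{(t-s)a_\star}.$$

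By (16), the inequality $a_\star\le a_k$, and summation by parts,

$$C_0\sum\frac{a_k-a_{k+1}}{a_k\theta_k^2}\le C\log\bar\kappa+\frac19\sum(k-s)(a_k-a_{k+1})\le C\log\bar\kappa+\frac G9.$$

The terms involving $\delta_k$ contribute at most $C\Sigma_t$, and the multiples of $G$ cancel. It remains to use (13), noting that $1/\theta_t\le Ce^{\sqrt{(t-s)a_\star}}$. □

### B.2 Stretches near the minimizer

**Lemma B.2.** *Under Assumption 4.3, there are $C_1,C_2$, depending only on $L/\bar L$, such that every stretch with $S_s\le\bar\kappa^{-C_1}\varrho$ satisfies*

$$S_t\le\bar\kappa^{C_2}S_s\,e^{-(t-s)a_t/3},\tag{20}$$

$$S_t\le\bar\kappa^{C_2}S_s\,r^{t-s}e^{C_2\sqrt{(t-s)a_\star}}.\tag{21}$$

*Proof.* By (17) and Lemma B.1, it suffices to show that $x_{s-1},\dots,x_t$ lie in the ball of radius $\epsilon_H$ and that $\Sigma_t\le1$. We argue by induction on $t$. The case $t=s$ follows from (5).

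Suppose the claim holds at $t$. Then (17), followed by one use of (5), gives

$$S_k\le\bar\kappa^CS_se^{-(k-s)a_\star/3}\qquad(s\le k\le t+1),$$

with $C$ independent of $C_1$. For large $C_1$, (5) places $x_{t+1}$ in the ball. Comparing with $\nabla^2f(0)$, we get $\delta_k\le L_H(S_k+S_{k+1})/m$ for $s\le k\le t$. Summation gives $\Sigma_{t+1}\le\bar\kappa^CS_s/\varrho$, which is at most $1$ for large $C_1$. □

### B.3 Proof of Theorem 4.4

By (19), there is an integer $1\le t_1\le C\Gamma\sqrt{\bar\kappa}\log(\bar\kappa(1+\|x_0\|/\varrho))$ such that, for all $t\ge t_1$,

$$S_t\le\min\{S_0,\ \bar\kappa^{-C_1}\varrho\},\qquad\bar\kappa^{C_2}\,t\,e^{-ta_\star/24}\le1.\tag{22}$$

We claim that HB-free takes only heavy-ball steps from time $64t_1$ on. Call $t$ an *entry time* if $tS_t\le S_0e^{-ta_t/4}$. A switch to heavy-ball steps can occur only at an entry time.

First, let $s\ge t_1$ and $t=8s$, and suppose that $[s,t]$ is a stretch. By (20) and (22),

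$$tS_t\le\bar\kappa^{C_2}t\,S_0e^{-7ta_t/24}\le S_0e^{-ta_t/4},$$

so $t$ is an entry time. It follows that $[t_1,64t_1]$ contains an entry time. Otherwise the type would change at most once in this interval, and one of $[t_1,8t_1]$ and $[8t_1,64t_1]$ would be a stretch.

Second, let $s\ge t_1$ be an entry time, and let $[s,t]$ be a heavy-ball stretch. Since $a_s\ge a_t$, (20) and (22) give

$$tS_t\le\bar\kappa^{C_2}t\,S_0e^{-ta_t/4}\le S_0e^{-ta_t/8}.$$

So step $t$ is again a heavy-ball step, and the claim follows by induction.

Take $t_0=64t_1$. For either algorithm and $t\ge t_0$, the interval $[t_0,t]$ is a stretch whose rate is the $r$ of the theorem. Then (21), (22) and (5) give (4). For $t<t_0$, (4) follows from Theorem 4.2.

Finally, suppose that $\|x_0\|\le\bar\kappa^{-C_1}\varrho/9$. For a quadratic, $\varrho$ can be taken arbitrarily large, so this is no restriction. Every maximal Nesterov stretch begins with $S_s\le9S_0\le\bar\kappa^{-C_1}\varrho$. On such stretches, (20) gives (18) with $\Gamma$ replaced by $1$, and (19) follows with the same replacement. The argument above then yields $t_0\le C\sqrt{\bar\kappa}\log\bar\kappa$. The factor $r^{-t_0}\le\bar\kappa^C$ can be absorbed into the prefactor. □

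## C The lower bound

We prove Theorem 4.5. Here $r=1-a_\star$ and $\beta(\mu)=(1-\sqrt\mu)/(1+\sqrt\mu)$.

### C.1 The instance

Set $K=60000$, $\xi=(120K)^{-1/2}$, and

$$J=\Big\lfloor\frac{\sqrt{na_\star}}{2K}\Big\rfloor,\qquad T=\lfloor n/J\rfloor,\qquad\eta=K/T.$$

For $0\le j\le J$, let $\lambda_j=m+(J-j)\eta^2$ and $\rho_j=1-\sqrt{\lambda_j}$. Take $f(x)=\frac12\sum_j\lambda_jx_j^2$. As $n\to\infty$, we have $\eta\to0$ and $\lambda_0\to m$, so $f\in\mathcal F(L,m)$ for large $n$. Also $\rho_0\ge r(1-J\eta^2/a_\star)$ and $TJ\eta^2/a_\star\le1/2$, so

$$\rho_0^T\ge r^T/2.\tag{23}$$

Assume for now that $m_0=\lambda_0$. The coordinates of the sequence $y_t$ from Lemma A.1 satisfy $y_{j,t+1}=(1-\lambda_j)x_{j,t}$. The ratio $y_{j,t+1}/y_{j,t}$ starts at $1-\lambda_j$. While it is nonzero, it evolves by $R\mapsto\Phi_j(R,m_t)$, where

$$\Phi_j(R,\mu)=(1-\lambda_j)\big(1-\beta(\mu)(1/R-1)\big).$$

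For large $n$, $R\in[\rho_0,1]$ and $\mu\in[m,\lambda_0]$, this map takes values in $(0,1)$ and increases with $R$ and with $j$. In the variable $q=R/\rho_j-1$, it reads

$$q\mapsto\frac q{1+q}+\gamma\,(\mu-\lambda_j),\qquad\gamma=\frac{(1-\lambda_j)(1/R-1)\,|\beta'(\tilde\mu)|}{\rho_j},\tag{24}$$

for some $\tilde\mu$ between $\mu$ and $\lambda_j$. The coefficient $\gamma$ decreases in $q$, and for $0\le q\le\eta$ it tends uniformly to $1/(1-m)$. So, for large $n$, we have $0\le\gamma\le2$ whenever $R\in[\rho_j,1]$, and $\gamma\ge1/2$ at $q=\eta/2$.

To choose $x_0$, take any $(\mu_0,\dots,\mu_n)\in[m,\lambda_0]^{n+1}$ and define clipped ratios by

$$R_{j,0}=1-\lambda_j,\qquad R_{j,t+1}=\max\{\rho_j,\ \Phi_j(R_{j,t},\mu_t)\}.$$

By induction, $R_{j,t}\le R_{j+1,t}<1$. Put $Y_{j,t}=w_j\prod_{s<t}R_{j,s}$, where $w_0=1$ and the other weights are determined by

$$Y_{j+1,(j+1)T}=\xi\,Y_{j,(j+1)T}\qquad(0\le j<J).$$

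The quotient $\pi_{j,t}=Y_{j+1,t}/Y_{j,t}$ is nondecreasing in $t$, so it is at most $\xi$ for $t\le(j+1)T$. In particular, $\|w\|\le2$.

Run NAG-free from $x_0=w$. Since $m_t\ge\lambda_J$, (24) shows that the true ratios of the last coordinate stay in $[r,1)$. Hence no $d_t$ with $t\ge1$ vanishes, and $(\mu_t)\mapsto(m_t)$ is a continuous map of the cube into itself. By Brouwer's theorem it has a fixed point, which we now use. Write $q_{j,t}=R_{j,t}/\rho_j-1$.

### C.2 The clipped ratios are the true ratios

**Lemma C.1.** *For $j<J$, no clipping occurs in $R_{j,t}$ for $t\le(j+1)T$, and*

$$q_{j,jT+i}\ge\frac1{2/\eta+i}-\frac1{2T}>0\qquad(0\le i\le T).\tag{25}$$

*Proof.* We use induction on time. Suppose that for every $j<J$, no clipping occurs in $R_{j,s}$ for $s\le\min\{t,(j+1)T\}$. For such $s\ge1$ and all $k\ge j$, the $k$th coordinate of $d_s$ has magnitude $Y_{k,s}(1-R_{k,s})/(1-\lambda_k)$. Thus

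$$|d_{k,s}|/|d_{j,s}|\le Y_{k,s}/Y_{j,s}\le\pi_{j,s}\,\xi^{k-j-1}\qquad(k>j).$$

The number $c_s^2$ is the mean of the $\lambda_k^2$ with weights $d_{k,s}^2$, and $\lambda_k\ge\lambda_j$ for $k\le j$. Consequently,

$$\lambda_j^2-c_s^2\le2\lambda_j\eta^2\pi_{j,s}^2\sum_{i\ge1}i\,\xi^{2i-2}\le3\lambda_j\eta^2\pi_{j,s}^2.$$

Since $\pi_{j,s}$ is nondecreasing and $m_0=\lambda_0$,

$$m_s\ge\lambda_j-3\eta^2\pi_{j,s}^2\ge\lambda_{j+1}+\eta^2/2\qquad\big(s\le\min\{t,(j+1)T\}\big).\tag{26}$$

When $\mu\ge\lambda_{j+1}+\eta^2/2$, the increasing map (24) for coordinate $j+1$ sends $\eta/2$ to at least $\eta/2$. All initial values $q_{k,0}=\sqrt{\lambda_k}$ exceed $\eta/2$. Therefore, without clipping,

$$q_{j+1,s}\ge\eta/2\qquad\big(s\le\min\{t,(j+1)T\}+1\big).\tag{27}$$

This settles time $t+1$ for each coordinate $j$ with $t+1\le jT$.

The remaining case is $jT\le t<(j+1)T$, where we know that $q_{j,jT}\ge\eta/2$. We bound $U=\sum_{s\le t}(\lambda_j-m_s)_+$. If $U>0$, let $s_0$ be the first index with $m_{s_0}<\lambda_j$. From then on, (24) gives $q_{j,s+1}\le q_{j,s}/(1+q_{j,s})$. Hence $q_{j,s}\le\eta/4$ for $s\ge s_0+4/\eta$. For these $s<t$, (27) yields

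$$\frac{\pi_{j,s+1}}{\pi_{j,s}}\ge\frac{1+\eta/2}{1+\eta/4}\ge1+\frac\eta5.$$

Since $\pi_{j,t}\le\xi$, (26) gives

$$U\le3\eta^2\sum_{s=s_0}^t\pi_{j,s}^2\le3\eta^2\xi^2\Big(\frac4\eta+2+\frac5\eta\Big)\le30\eta\xi^2=\frac1{4T}.$$

The map $q\mapsto q/(1+q)$ is increasing and $1$-Lipschitz on $[0,\infty)$. Its orbit from $\eta/2$ is $1/(2/\eta+i)$. By (24), the unclipped values up to time $t+1$ fall below this orbit by at most $2U$. This is (25), whose right side is positive because $2/\eta<T$. So no clipping occurs at time $t+1$. □

### C.3 Proof of Theorem 4.5

By (23) and (25), for each $j<J$,

$$\frac{Y_{j+1,(j+1)T}}{Y_{j,jT}}\ge\xi\rho_0^T\Big(1-\frac1{2T}\Big)^T\prod_{i=0}^{T-1}\Big(1+\frac1{2/\eta+i}\Big)\ge\frac{\xi(1+K/2)}4\,r^T\ge e\,r^T.$$

Hence $y_{J,JT}=Y_{J,JT}\ge e^Jr^{JT}$. The later ratios of this coordinate are at least $r\ge1/2$, so

$$\|x_n\|\ge y_{J,n+1}\ge e^Jr^{n+1}\ge\tfrac14e^Jr^n\|x_0\|.$$

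It remains to account for the random initialization. Append coordinates with curvature $\lambda_0$ and initial value zero. They remain zero and affect only $m_0$. As their number grows, $m_0\to\lambda_0$ in probability, by the law of large numbers. Since $x_n$ depends continuously on $m_0$, finitely many such coordinates give $\|x_n\|\ge\frac18e^Jr^n\|x_0\|$ with probability at least $0.99$. For large $n$, this proves the theorem with $c=1/(3K)$. □
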